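# Out-of-Variable Generalization by Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on one set of variables may have to predict from another. Guo, Wildberger and Schölkopf call this *out-of-variable* generalization. Their main theorem says that, to first order, the moments of the training residual encode the derivative of the generating function with respect to a cause missing from the training data. We give a shorter proof, for all moments and any number of missing causes. It consists of one subtraction and one expansion, and needs only a first derivative at a single point. The same device, centering, replaces the case analysis behind their companion impossibility theorem with a single additive perturbation. We also bound the error of the first-order approximation and determine when their identification corollary holds.

## 1 Introduction

Datasets about the same system often record different things. One may contain an outcome $Y$ and two of its causes $X_1,X_2$, while another contains only $X_2$ and a third cause $X_3$. Predicting $Y$ in the second dataset is an instance of ***out-of-variable (OOV)*** generalization. If the causes are independent, the first dataset offers no way to impute $X_3$.

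Guo et al. (2024) showed that transfer can still be possible. The regression function fitted to the first dataset does not determine the desired predictor (their Theorem 1), but the residual moments carry information about the effect of $X_3$ (their Theorem 3). We regard the latter as their main theorem, since it is the result announced in their abstract and the basis of their algorithm. We reprove both. Their Theorem 2 concerns a different model with dependent covariates, and we neither use nor revisit it.

The ingredients come from the following lines of work.

**OOV generalization.** The problem, the two theorems, and the idea of linearizing in the missing cause and expanding powers of the residual are due to Guo et al. (2024). Theirs are the only earlier proofs of these theorems that we know. We compare the arguments in §4.

**Slopes from higher moments.** In a linear model with independent symmetric noise, the third central moments of the response and the predictor determine the slope. This underlies the work of Dodge and Rousson (2000, 2001) on the direction of dependence. Nghiem et al. (2018, §2.3) give the corresponding relation for all odd cumulants. Our use of higher odd moments in Corollary 3 is a conditional form of that known relation.

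**Unlinked regression** asks for regression coefficients when the response and the covariates are sampled separately. Once the source covariates are fixed, the linearized OOV problem has this form. Balabdaoui et al. (2025) review its identifiability, including the sign ambiguity for symmetric covariates.

**Functional ANOVA.** A function of independent variables splits into components that vanish when any one of their arguments is averaged out (Hoeffding, 1948). Our perturbations are the simplest such components. We borrow this idea, but do not need the decomposition theorem.

Our contributions are:

- We prove the impossibility theorem with one construction for all three of its scenarios, and remove its restriction to binary variables (Theorem 1, proved in Appendix A.2).
- We prove the main theorem by centering $Y$ and treating the noise as one more missing cause (Theorem 2, proved in Appendix A.3).
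- We supply a necessary hypothesis missing from the identification corollary (Corollary 3), and bound the approximation error (Proposition 4).

## 2 Out-of-Variable Generalization

An *environment* is a set of variables that are observed together. All environments here are marginals of one joint distribution. The task is OOV when no source environment contains the outcome together with all target covariates. We write $f_s$ and $f_t$ for source and target predictors. Under squared loss, the optimal predictors are the conditional means of $Y$.

For a random variable $A$, let $\|A\|_n=(\mathbb E|A|^n)^{1/n}$. Norms of predictors are taken under the law of their arguments. We use the convention $0^0=1$.

**Observation (Centering).** Hold the source covariates fixed and split $Y$ into its mean and its centered part. The optimal source predictor is the mean, so it is unchanged by adding a centered term to $Y$. The residual is the centered part, so it is unchanged by adding a constant to $Y$.

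The first fact gives Theorem 1, and the second gives Theorem 2.

## 3 Residual Generalization by Centering

### 3.1 Problem Formulation

We state the results for three scalar causes and prove their multivariate versions in Appendix A. Let

$$Y:=\phi(X_1,X_2,X_3)+\epsilon,$$

where $X_1,X_2,X_3,\epsilon$ are independent and $\mathbb E[\epsilon]=0$. Guo et al. take $\epsilon$ to be Gaussian; we assume this only in Corollary 3. The data consist of:

- a source environment containing $(X_1,X_2,Y)$;
- a target environment containing $(X_2,X_3)$.

Write $x=(x_1,x_2)$ and $\mu_3=\mathbb E[X_3]$. By independence, conditioning on $x$ amounts to substituting it into $\phi$. The optimal source predictor is therefore $f_s(x)=\mathbb E[\phi(x,X_3)]$, which we assume exists.

### 3.2 Limits of Marginal Consistency

Two predictors are *marginally consistent* if they agree after averaging out the variables they do not share. Guo et al. consider three scenarios.

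**(a) Marginal to marginal.** The target predictor uses $(x_2,x_3)$, and consistency means $\mathbb E[f_t(x_2,X_3)]=\mathbb E[f_s(X_1,x_2)]$.

**(b) Marginal to joint.** The target predictor uses all three causes, and consistency means $\mathbb E[f_t(x_1,x_2,X_3)]=f_s(x_1,x_2)$.

**(c) Merged datasets.** In addition to (b), a second source supplies a predictor $\bar f_s$, and we also require $\mathbb E[f_t(X_1,x_2,x_3)]=\bar f_s(x_2,x_3)$.

**Theorem 1** (Guo et al., Theorem 1). *Suppose that $X_3$ is not almost surely constant, and in scenario (c) suppose the same of $X_1$. In each scenario, for every marginally consistent $f_t$ and every $R>0$, there is a marginally consistent $f_t'$ with $\|f_t-f_t'\|_2=R$.*

The original statement assumes that each cause has a density or mass function that is positive at two points, which implies our hypothesis. It also requires $X_1$ and $X_3$ to be binary in (c), which we do not need.

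### 3.3 Identification from Residuals

#### 3.3.1 Motivating Example

Let $Y=X_1+X_2X_3+\epsilon$, with $X_3$ exponential of mean one and $\epsilon$ Gaussian. Given $x$,

$$Y=\underbrace{x_1+x_2}_{\text{constant}}+\underbrace{\epsilon+x_2(X_3-1)}_{\text{centered}}.$$

The centered part is the residual. When we cube it, each mixed term contains an independent centered factor to the first power, and so has mean zero. The third moment is thus $x_2^3\,\mathbb E[(X_3-1)^3]=2x_2^3$, from which we recover the slope $\partial\phi/\partial x_3=x_2$.

#### 3.3.2 Residual Moments

For general $\phi$, put $b(x)=\frac{\partial\phi}{\partial x_3}(x,\mu_3)$. The main theorem of Guo et al. is stated under the *first-order approximation*. As in their proof, this means replacing $\phi(x,x_3)$ by

$$\phi(x,\mu_3)+b(x)(x_3-\mu_3)$$

in both $Y$ and its conditional mean $f_s$.

**Theorem 2** (Main theorem; Guo et al., Theorem 3). *Fix $x$ and an integer $n\ge1$. Suppose that $\phi(x,\cdot)$ is differentiable at $\mu_3$ and that $X_3$ and $\epsilon$ have finite $n$-th moments. Under the first-order approximation,*

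$$\mathbb E[(Y-f_s(x))^n\mid x]=\sum_{k=0}^n\binom nk\,\mathbb E[\epsilon^k]\;b(x)^{n-k}\;\mathbb E[(X_3-\mu_3)^{n-k}].\tag{1}$$

*In particular, when $n=3$,*

$$\mathbb E[(Y-f_s(x))^3\mid x]=b(x)^3\,\mathbb E[(X_3-\mu_3)^3]+\mathbb E[\epsilon^3].\tag{2}$$

The moment assumption says only that the right side of (1) is defined. The original statement also assumes that $\phi$ is everywhere twice differentiable in $x_3$.

When $\phi$ is affine in $x_3$, the approximation is exact and (1) can be solved for the slope.

**Corollary 3.** *Let $\epsilon$ be Gaussian, with unknown variance, and let $\phi(x,x_3)=a(x)+b(x)x_3$. Suppose that $X_3$ has a finite nonzero central moment of odd order, and let $n$ be the least such order. Then*

$$\phi(x,x_3)=f_s(x)+\left(\frac{\mathbb E[(Y-f_s(x))^n\mid x]}{\mathbb E[(X_3-\mu_3)^n]}\right)^{1/n}(x_3-\mu_3),\tag{3}$$

*where the root is the real one. Hence the two environments identify $\phi(x,\cdot)$ for almost every $x$. If $X_3$ has no such moment, then the two functions $\phi=\pm(x_3-\mu_3)$ give the same source predictor and the same finite residual moments.*

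This class contains the functions $c_1+c_2x_3+c_3h(x)+c_4h(x)x_3$ of Corollary 4 in Guo et al. That corollary is printed without an asymmetry condition on $X_3$. The last assertion shows that one is needed: identification fails, for example, when $X_3$ is Gaussian.

For other functions, the approximation error is controlled by the remainder $r=\phi(x,X_3)-\phi(x,\mu_3)-b(x)(X_3-\mu_3)$. The next result is a supplement and plays no part in the proof of Theorem 2.

**Proposition 4.** *Under the hypotheses of Theorem 2, let $\ell=\|\epsilon+b(x)(X_3-\mu_3)\|_n$, and suppose that $\delta=\|r-\mathbb E[r]\|_n$ is finite. Then the exact $n$-th residual moment differs from the right side of (1) by at most $(\ell+\delta)^n-\ell^n$.*

Appendix B shows that the words "under the first-order approximation" cannot be removed from Theorem 2.

## 4 Comparison of Proofs

**Main theorem.** The original argument (Guo et al., Appendix C.4) invokes the multivariate Taylor theorem and approximates the mean of $\phi$. It then makes a multinomial expansion over the missing causes, makes a separate binomial expansion for the noise, and substitutes one into the other. In our proof, centering removes the constant term, and the noise enters the same sum as the missing causes. One expansion then suffices, and neither Taylor's theorem nor second derivatives are needed. The gain here is modest: the original proof is already elementary, and ours is a shorter route through the same underlying idea.

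**Impossibility theorem.** Here the construction is different and the saving is larger. The original argument (Guo et al., Appendix C.2) rescales $\phi$ on one neighborhood and compensates on another. It needs a further sign argument for (a), a system of four equations for (c), and a separate norm estimate in each scenario. It also divides by values of $\phi$, and rescaling has no effect when $\phi=0$. Adding a centered function avoids all of these steps. The perturbation does not depend on $\phi$, and its norm is known exactly.

## 5 Conclusion

Both theorems follow from splitting the outcome into a conditional mean and a centered part. Marginal consistency constrains only the mean. The centered part is, to first order, a sum of independent terms whose coefficients include the desired derivatives. Our results concern population quantities, and do not address estimation from finite samples. With several missing causes the moment formula still holds, but recovering the individual slopes raises the identifiability questions of unlinked regression.

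## A Proofs

### A.1 Multivariate problem formulation

Let $\mathbf X$ collect the causes observed in the source, and let $\mathbf V=(V_1,\dots,V_m)$ collect the missing ones. The model is

$$Y:=\phi(\mathbf X,\mathbf V)+\epsilon,$$

with $\mathbf X,V_1,\dots,V_m,\epsilon$ independent and $\mathbb E[\epsilon]=0$. We assume that $f_s(x)=\mathbb E[\phi(x,\mathbf V)]$ exists. The setting of §3.1 is the case $\mathbf X=(X_1,X_2)$ and $\mathbf V=X_3$.

### A.2 Theorem 1

#### A.2.1 Multivariate statement

*Theorem 1 holds when $X_1,X_2,X_3$ are independent random vectors.*

#### A.2.2 Proof

For each nonconstant $X_i$, choose a Borel set $A_i$ with $q_i=P(X_i\in A_i)\in(0,1)$, and put

$$u_i=\frac{\mathbf 1_{A_i}-q_i}{\sqrt{q_i(1-q_i)}}.$$

Then $u_i(X_i)$ has mean zero and variance one. Let $w=u_3(x_3)$ in (a) and (b), and let $w=u_1(x_1)u_3(x_3)$ in (c). Every average that the consistency conditions apply to $f_t$ sends $w$ to zero. Hence $f_t'=f_t+Rw$ is consistent. By independence $\|w\|_2=1$, so $\|f_t-f_t'\|_2=R$. ∎

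### A.3 Theorem 2

#### A.3.1 Multivariate statement

*Fix $x$ and $n\ge1$. Suppose that $\epsilon,V_1,\dots,V_m$ have finite $n$-th moments, and that $\phi(x,\cdot)$ has gradient $(b_1,\dots,b_m)$ at $\boldsymbol\nu=\mathbb E[\mathbf V]$. Write $C_{i,k}=\mathbb E[(V_i-\nu_i)^k]$. Under the first-order approximation of $\phi(x,\cdot)$ at $\boldsymbol\nu$,*

$$\mathbb E[(Y-f_s(x))^n\mid x]=\sum_{k_0+\dots+k_m=n}\binom{n}{k_0,\dots,k_m}\,\mathbb E[\epsilon^{k_0}]\prod_{i=1}^m b_i^{k_i}C_{i,k_i},\tag{4}$$

*where the $k_i$ are nonnegative integers. When $n=3$, this equals $\mathbb E[\epsilon^3]+\sum_{i=1}^m b_i^3C_{i,3}$.*

Taking $m=1$ gives (1) and (2). Grouping the terms of (4) by $k=k_0$ gives the nested sum of Guo et al., with coefficients $\binom nk\binom{n-k}{k_1,\dots,k_m}$. (Their inner coefficient is misprinted with $n$ in place of $n-k$.)

#### A.3.2 Proof

Condition on $\mathbf X=x$. The variables

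$$W_0=\epsilon,\qquad W_i=b_i(V_i-\nu_i)\quad(1\le i\le m)$$

are independent and centered. Define $r$ by $Y=\phi(x,\boldsymbol\nu)+W_0+\dots+W_m+r$. Subtracting the mean from both sides gives the exact identity

$$Y-f_s(x)=W_0+\dots+W_m+(r-\mathbb E[r]).\tag{5}$$

The first-order approximation sets $r=0$. By the multinomial theorem and independence,

$$\mathbb E[(W_0+\dots+W_m)^n]=\sum_{k_0+\dots+k_m=n}\binom{n}{k_0,\dots,k_m}\prod_{i=0}^m\mathbb E[W_i^{k_i}],$$

which is (4). Every term with some $k_i=1$ vanishes. When $n=3$, this leaves only $\sum_{i=0}^m\mathbb E[W_i^3]$. ∎

### A.4 Corollary 3

Since $\phi$ is affine in $x_3$, equation (1) is exact and $\phi(x,x_3)=f_s(x)+b(x)(x_3-\mu_3)$. Take $n$ as in the statement. In (1), the terms with odd $k$ vanish because $\epsilon$ is symmetric. The terms with even $k>0$ vanish because $n-k$ is odd and smaller than $n$. Only $b(x)^n\,\mathbb E[(X_3-\mu_3)^n]$ remains, which proves (3).

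Now suppose that every finite odd central moment of $X_3$ is zero. Both functions $\phi=\pm(x_3-\mu_3)$ have $f_s=0$. Since $\epsilon$ has all moments, their residuals have a finite $n$-th moment exactly when $X_3$ does. For such $n$, only even powers of $b=\pm1$ survive in (1), so the two moments agree. ∎

### A.5 Proposition 4

The argument works for any $m$. Put $L=W_0+\dots+W_m$ and $D=r-\mathbb E[r]$, with $\ell=\|L\|_n$ and $\delta=\|D\|_n$. By (5), the exact residual is $L+D$. The binomial theorem gives

$$|(L+D)^n-L^n|\le(|L|+|D|)^n-|L|^n.$$

By Minkowski's inequality, the expectation of the right side is at most $(\ell+\delta)^n-\ell^n$. ∎

## B Discussion of the Approximation

**Bounded curvature.** Suppose that $|\partial^2\phi/\partial x_3^2|\le K$ everywhere and that $X_3$ has a finite $2n$-th moment. Lagrange's form of the remainder gives $|r|\le K(X_3-\mu_3)^2/2$. Proposition 4 then applies with

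$$\delta\le2\|r\|_n\le K\|X_3-\mu_3\|_{2n}^2.$$

**Smoothness does not give exactness.** Let $\epsilon$ be Gaussian, and let $X_3$ have the Gamma distribution with shape $4$ and scale $1$. Its distribution function $F$ is twice differentiable on $\mathbb R$, with $F'(\mu_3)>0$, and its third central moment is $8$. For $j=1,2,\dots$, set

$$\phi_j(x,x_3)=\sin\big(2\pi j\,(F(x_3)-F(\mu_3))\big).$$

Since $F(X_3)$ is uniform on $(0,1)$, the law of $\phi_j(x,X_3)$ is symmetric and does not depend on $j$. The exact third residual moment is therefore zero, whereas the right side of (2) is $8\,(2\pi jF'(\mu_3))^3$. Moreover, all these models have the same source and target distributions, but different derivatives at $\mu_3$. No exact formula can recover the derivative from these distributions for all twice differentiable $\phi$.
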